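# A Short Regret Analysis of Empirical Bound Information-Directed Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Empirical bound information-directed sampling (EBIDS), due to Suder and Laber (2025), is a linear bandit algorithm that starts from a loose bound $B$ on the parameter norm and tightens it as it plays. Its main guarantee is that an initial phase with sublinear regret brings the bound within a factor $1+g$ of the true norm, after which the regret rate no longer involves $B$. We give a short proof of this guarantee. The central observation is that, while the confidence ellipsoid is too long, round $t$ shrinks the trace of the inverse design matrix by a factor $1-\nu/t$, for an explicit $\nu>0$. This removes the need to track individual eigenvalues. We analyze the same algorithm under conditions implied by the original ones, and the required length of the initial phase drops from exponential in $B^2$ to polynomial in $B$.

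**Keywords and phrases:** linear bandits, information-directed sampling, unknown parameter norm, potential functions.

## 1 Introduction

This paper concerns stochastic linear bandits whose noise level varies with the action. Confidence sets in this model require an upper bound on the norm of the unknown parameter, and a loose bound causes unnecessary exploration. The EBIDS algorithm of Suder and Laber (2025) learns a better bound from the data. In its first phase it gives credit to actions that are informative along the longest axis of the confidence ellipsoid. In its second phase it runs ordinary information-directed sampling (IDS) with the learned bound.

Their main result has three parts: a regret bound for the first phase, the accuracy of the learned bound, and the resulting regret bound for the second phase. Their proof rests on an additive lower bound for the smallest eigenvalue of the design matrix. For the first part, they combine it with an extremal inequality for sequences, proved by backward induction. For the second, they apply it in two successive stages to obtain eigenvalue growth of order $\log^2 t$.

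We prove all three parts without the eigenvalue lemma, the sequence inequality or the two-stage argument. Two observations replace them.

1. Both information gains used by EBIDS are at most half the increment of the log-determinant of the design matrix. One telescoping sum therefore handles the regret in both phases.
2. While the ellipsoid is too long, a fixed fraction of the chosen action's predictive variance lies along the longest axis. By the Sherman–Morrison formula, the trace of the inverse design matrix then contracts.

Beyond elementary linear algebra, we import only the standard confidence ellipsoid for ridge regression, which the original proof also imports.

Section 2 discusses earlier work and Section 3 fixes notation. Section 4 recalls the algorithm, Section 5 states the results, and Section 6 comments on their scope. Complete proofs are in the Supplementary Materials.

## 2 Related works

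IDS originates with Russo and Van Roy (2018). Kirschner and Krause (2018) developed the frequentist, heteroskedastic version; see also Kirschner (2021). Our Lemma 1 follows their method of comparing the chosen action with the optimistic one and applying the Cauchy–Schwarz inequality. Gales et al. (2022) treat an unknown parameter norm with different, optimistic algorithms.

The closest work, and the only earlier analysis of EBIDS that we know, is Suder and Laber (2025). We keep their two-sided estimates of the gap, their case distinction on the length of the ellipsoid, and their comparison with the action most informative along its longest axis. These steps are proved again below. What changes is how that comparison is turned into eigenvalue growth.

The change also avoids an invalid step. The proof of their Lemma 2 uses
$$\lambda_{\min}(W+xx^\top)\ge\lambda_{\min}(W+\langle v,x\rangle^2vv^\top),$$
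where $v$ is a unit eigenvector for the smallest eigenvalue of $W$. For $W=\operatorname{diag}(1,2)$ and $x=(1,1)^\top$, the left side is $(5-\sqrt5)/2$ and the right side is $2$. We do not use that lemma and make no claim about its statement.

Controlling extreme eigenvalues through the trace of an inverse and the Sherman–Morrison formula is an idea we take from Batson et al. (2012). Related inverse-power potentials appear in the bandit literature in Carpentier et al. (2020) and Zhu et al. (2026). Banerjee et al. (2023) derive polynomial growth of the smallest eigenvalue from curvature of the action set. Here the growth comes from the selection rule, and no curvature is needed.

## 3 Setup and notation

In round $t$ the learner chooses $A_t\in\mathcal A$ and receives $Y_t=\langle\phi(A_t),\theta^*\rangle+\eta_t$. The features $\phi(a)\in\mathbb R^d$ satisfy $0<L\le\|\phi(a)\|_2\le U$. Given the past and $A_t$, the noise is $\rho(A_t)$-subgaussian, where $\rho$ is known and $0<\rho_{\min}\le\rho\le\rho_{\max}$. The learner knows a number $B\ge B^*:=\|\theta^*\|_2$. Maxima and minima over $\mathcal A$ are assumed to be attained, and $\|u\|_W^2=u^\top Wu$.

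The gap of an action is $\Delta(a)=\max_{a'}\langle\phi(a')-\phi(a),\theta^*\rangle\le 2UB^*$. The pseudo-regret and regret are
$$\mathcal{PR}_T=\sum_{t=1}^T\Delta(A_t),\qquad \mathcal R_T=\mathbb E[\mathcal{PR}_T].$$

Fix a ridge parameter $\gamma>0$ and write
$$x(a)=\frac{\phi(a)}{\rho(a)},\qquad \Lambda=\frac{U^2}{\rho_{\min}^2},\qquad M=\max\Big\{\frac U{\sqrt\gamma},\rho_{\max}\Big\},\qquad \kappa=\min_{\|v\|_2=1}\max_{a\in\mathcal A}\langle v,x(a)\rangle^2 .$$
Propositions 2 and 3 take $B^*>0$ and $\kappa>0$; the latter says that the features span $\mathbb R^d$. Suder and Laber need both conditions as well, since their constants divide by $B^*$ and $\kappa$.

## 4 Review of empirical bound information-directed sampling

The design matrix and weighted ridge estimator are
$$W_t=\gamma\mathbf I+\sum_{s<t}x(A_s)x(A_s)^\top,\qquad \hat\theta_t=W_t^{-1}\sum_{s<t}\frac{\phi(A_s)Y_s}{\rho(A_s)^2}.$$
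Let $\lambda_t$ be the smallest eigenvalue of $W_t$, with unit eigenvector $v_t$, and let $\sigma_t(a)=\|\phi(a)\|_{W_t^{-1}}$. For $\xi\in(0,1)$ and $b\ge0$, define
$$\beta_{t,\xi}(b)=\Bigg[\sqrt{2\log\frac1\xi+\log\frac{\det W_t}{\det W_1}}+\sqrt\gamma\,b\Bigg]^2,\qquad E_{t,\xi}=\Big\{\|\hat\theta_t-\theta^*\|_{W_t}^2\le\beta_{t,\xi}(B^*)\Big\}.$$

**Theorem 1** (Abbasi-Yadkori et al., 2011, Theorem 2; weighted form in Kirschner and Krause, 2018). *For any policy and any $\xi\in(0,1)$, the event $E_\xi=\bigcap_{t\ge1}E_{t,\xi}$ has probability at least $1-\xi$.*

EBIDS has parameters $\alpha,\delta\in(0,1)$ and a first-phase length $T_B$. With $\zeta_t=\min\{\delta,t^{-2}\}$, it computes
$$\hat B_t=\min\Big\{B,\ \|\hat\theta_t\|_2+\sqrt{\beta_{t,\zeta_t}(B)/\lambda_t}\Big\},\qquad r_t=\sqrt{\beta_{t,\zeta_t}(\hat B_t)/\lambda_t},$$
$$\tilde B_t=\min\Big\{B,\ \min_{\tau\le t}\big(\|\hat\theta_\tau\|_2+r_\tau\big)\Big\}.$$
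Thus $r_t$ is the longest semi-axis of the ellipsoid built from $\hat B_t$. To describe both phases at once, put
$$(B_t,\alpha_t)=\begin{cases}(\hat B_t,\alpha),&t\le T_B,\\(\tilde B_t,0),&t>T_B,\end{cases}\qquad \beta_t=\beta_{t,\zeta_t}(B_t).$$

Let $A_t^{\rm UCB}$ maximize $\langle\phi(a),\hat\theta_t\rangle+\sqrt{\beta_t}\,\sigma_t(a)$. The gap estimate and the two information gains are
$$\hat\Delta_t(a)=\langle\phi(A_t^{\rm UCB})-\phi(a),\hat\theta_t\rangle+\sqrt{\beta_t}\big(\sigma_t(A_t^{\rm UCB})+\sigma_t(a)\big),$$
$$I_t^{\rm UCB}(a)=\frac12\log\frac{\|\phi(A_t^{\rm UCB})\|^2_{W_t^{-1}}}{\|\phi(A_t^{\rm UCB})\|^2_{(W_t+x(a)x(a)^\top)^{-1}}},\qquad I_t^B(a)=\frac12\log\Big(1+\frac{\langle v_t,x(a)\rangle^2}{\lambda_t}\Big).$$
The algorithm plays an action $A_t$ minimizing
$$\Psi_t(a)=\frac{\hat\Delta_t(a)^2}{I_t(a)},\qquad\text{where } I_t=\alpha_tI_t^B+(1-\alpha_t)I_t^{\rm UCB}.$$
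The ratio is $+\infty$ when $I_t(a)=0$.

## 5 Regret analysis of EBIDS

The three propositions below are numbered as in Suder and Laber (2025). To state them with explicit constants, define
$$D_T=d\log\Big(1+\frac{T\Lambda}\gamma\Big),\qquad \bar\beta_T(b)=\Big[\sqrt{2\log(1/\zeta_T)+D_T}+\sqrt\gamma\,b\Big]^2,\qquad F_T(b)=M\sqrt{8TD_T\,\bar\beta_T(b)}.$$

**Proposition 1.** *Let $2\le T\le T_B$. Then*
$$\mathcal R_T\le\frac{F_T(B)}{\sqrt{1-\alpha}}+4UB^*,\qquad\text{and on }E_\delta,\quad \mathcal{PR}_T\le\frac{F_T(B)}{\sqrt{1-\alpha}}.$$
*In particular, with an implied constant depending only on $\Lambda/\gamma$, both bounds are*
$$O\Big(\frac{dM}{\sqrt{1-\alpha}}\sqrt T\log T\sqrt{\log(1/\delta)+\log(1+\Lambda/\gamma)+\gamma B^2}\Big).$$

The other two results require $\alpha$ and $T_B$ to be large enough. Fix $g>0$ and set
$$\varepsilon=\frac1{8\Lambda(1+1/g)^2(1/\kappa+1/\gamma)},\qquad \nu=\frac{\varepsilon L^2}{d\rho_{\min}^2(\gamma+\Lambda)}.$$

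**Assumption 1.** $\alpha\ge1/(1+\varepsilon)$.

**Assumption 2.** Either $B\le(1+g)B^*$, or
$$(T_B+1)^\nu\ge\frac{4d\,\bar\beta_{T_B+1}(B)}{\gamma(gB^*)^2}.$$

Assumption 2 holds for all large $T_B$, because $\bar\beta_T(B)$ grows logarithmically in $T$. Section B.6 checks that the explicit conditions of Suder and Laber imply both assumptions.

**Proposition 2.** *Under Assumptions 1 and 2, on $E_\delta$ we have $B^*\le\tilde B_t\le(1+g)B^*$ for every $t>T_B$.*

**Proposition 3.** *Under Assumptions 1 and 2, on $E_\delta$, and hence with probability at least $1-\delta$,*
$$\mathcal{PR}_T\le\frac{F_{T_B}(B)}{\sqrt{1-\alpha}}+F_T\big((1+g)B^*\big)\qquad\text{for every }T>T_B.\tag{1}$$
*For fixed $T_B$, the pseudo-regret on $E_\delta$, its conditional expectation given $E_\delta$, and the regret $\mathcal R_T$ are all*
$$O\big(dU\rho_{\max}(1+g)B^*\sqrt T\log T\big).\tag{2}$$

As in the original statement, (2) is a rate in $T$ that absorbs the fixed cost of the first phase. Its implied constant may depend on $\gamma,U,\rho_{\min},\rho_{\max}$ and $B^*$, but not on $B$. The original asserts its bound on the nonrandom quantity $\mathcal R_T$ with probability $1-\delta$, so we cover both the conditional and the unconditional reading.

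## 6 Discussion

The analysis uses two potentials: $\log\det W_t$ bounds the regret, and $\operatorname{tr}W_t^{-1}$ bounds the error in the learned norm.

With the other parameters fixed, Assumption 2 is met by $T_B$ of order $B^{2/\nu}$, whereas the original condition requires $\log T_B$ of order at least $B^2$. Since $\nu$ is small, neither condition explains the short first phases that work well in the simulations of Suder and Laber.

The benefit of learning the norm shows in the finite-time bound (1). In the limit $T\to\infty$, the logarithmic part of $\bar\beta_T(B)$ dominates any fixed $B$.

# Supplementary Materials

## A Notation and lemmas

We first record four elementary facts.

**Design matrix.** Since $\|x(a)\|_2^2\le\Lambda$,
$$\gamma\mathbf I\preceq W_t\preceq\big(\gamma+(t-1)\Lambda\big)\mathbf I.\tag{3}$$
Hence $\log(\det W_{T+1}/\det W_1)\le D_T$, and $\beta_{t,\zeta_t}(b')\le\bar\beta_T(b)$ whenever $t\le T$ and $0\le b'\le b$.

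**Information gains.** Put $p_t(a)=\langle v_t,x(a)\rangle^2/\lambda_t$ and $q_t(a)=\|x(a)\|^2_{W_t^{-1}}$. Expanding $q_t(a)$ in an eigenbasis of $W_t$ gives $p_t(a)\le q_t(a)$. The Cauchy–Schwarz inequality gives $W_t\preceq W_t+x(a)x(a)^\top\preceq(1+q_t(a))W_t$. Since inversion reverses the order,
$$0\le I_t^B(a)\le\tfrac12\log\big(1+q_t(a)\big),\qquad 0\le I_t^{\rm UCB}(a)\le\tfrac12\log\big(1+q_t(a)\big).\tag{4}$$
The last inequality is an equality at $a=A_t^{\rm UCB}$, by the Sherman–Morrison formula
$$(W+xx^\top)^{-1}=W^{-1}-\frac{W^{-1}xx^\top W^{-1}}{1+\|x\|^2_{W^{-1}}}.\tag{5}$$

**Gap estimates.** The definition of $A_t^{\rm UCB}$ gives
$$\hat\Delta_t(a)\ge2\sqrt{\beta_t}\,\sigma_t(a)>0,\quad\text{with equality in the first inequality at }a=A_t^{\rm UCB}.\tag{6}$$
If $\|\hat\theta_t-\theta^*\|^2_{W_t}\le\beta_t$, then $|\langle\phi(a),\hat\theta_t-\theta^*\rangle|\le\sqrt{\beta_t}\,\sigma_t(a)$ for all $a$, and so $\Delta\le\hat\Delta_t$. We call such a round *covered*.

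**Norm bounds.** On $E_{t,\zeta_t}$ we have $\|\hat\theta_t-\theta^*\|_2^2\le\beta_{t,\zeta_t}(B^*)/\lambda_t$. As $B\ge B^*$, the triangle inequality gives $\hat B_t\ge B^*$. This in turn gives $\|\hat\theta_t-\theta^*\|_2\le r_t$, so
$$B^*\le\|\hat\theta_t\|_2+r_t\le B^*+2r_t.\tag{7}$$
In particular, a round $t\le T_B$ is covered on $E_{t,\zeta_t}$. Since $\zeta_t\le\delta$, the event $E_\delta$ implies every $E_{t,\zeta_t}$. On $E_\delta$, therefore, $\tilde B_t\ge B^*$ for all $t$, and every round is covered.

There is one lemma for each potential.

**Lemma 1.** *On any sample path, if $G\subseteq\{1,\dots,T\}$ and $B_t\le b$ for all $t\in G$, then*
$$\sum_{t\in G}\sqrt{1-\alpha_t}\;\hat\Delta_t(A_t)\le F_T(b).$$

**Lemma 2.** *Suppose that Assumption 1 and $E_\delta$ hold. If $t\le T_B$ and $r_t>gB^*/2$, then*
$$\operatorname{tr}W_{t+1}^{-1}\le(1-\nu/t)\operatorname{tr}W_t^{-1}.$$

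## B Proofs of theoretical results

### B.1 Proof of Lemma 1

Let $\sigma=\sigma_t(A_t^{\rm UCB})$, so that $\sigma\le U/\sqrt\gamma\le M$. The equality case of (4), with $\rho\le M$ and $\log(1+u)\ge u/2$ on $[0,1]$, gives
$$I_t(A_t^{\rm UCB})\ge\frac{1-\alpha_t}2\log\Big(1+\frac{\sigma^2}{M^2}\Big)\ge\frac{(1-\alpha_t)\sigma^2}{4M^2}.$$
By (6), $\hat\Delta_t(A_t^{\rm UCB})^2=4\beta_t\sigma^2$. Hence $\Psi_t(A_t)\le\Psi_t(A_t^{\rm UCB})\le16M^2\beta_t/(1-\alpha_t)$. Multiplying by $I_t(A_t)$ and using (4), we obtain for $t\in G$
$$(1-\alpha_t)\hat\Delta_t(A_t)^2\le8M^2\beta_t\log\big(1+q_t(A_t)\big)\le8M^2\bar\beta_T(b)\log\frac{\det W_{t+1}}{\det W_t},$$
because $\det W_{t+1}=(1+q_t(A_t))\det W_t$. These logarithms are nonnegative, and their sum over $t\le T$ is at most $D_T$. The Cauchy–Schwarz inequality finishes the proof. ∎

### B.2 Proof of Lemma 2

Choose $a$ with $\langle v_t,x(a)\rangle^2\ge\kappa$. From $\log(1+u)\ge u/(1+u)$ and $\lambda_t\ge\gamma$,
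$$I_t(a)\ge\frac\alpha2\cdot\frac\kappa{\lambda_t+\kappa}\ge\frac\alpha{2\lambda_t(1/\kappa+1/\gamma)}.$$
In the first phase $r_t^2=\beta_t/\lambda_t$, so $\sqrt{\beta_t}\,\sigma_t(\cdot)\le Ur_t$. By (7) and $B^*<2r_t/g$,
$$\hat\Delta_t(a)\le2U\big(\|\hat\theta_t\|_2+r_t\big)\le2U(B^*+2r_t)\le4U(1+1/g)\,r_t.$$
Combining the two displays,
$$\Psi_t(A_t)\le\Psi_t(a)\le\frac{32U^2(1+1/g)^2(1/\kappa+1/\gamma)\,\beta_t}{\alpha}=\frac{4\rho_{\min}^2\beta_t}{\alpha\varepsilon}.\tag{8}$$

Write $p=p_t(A_t)$, $q=q_t(A_t)$ and $z=\sigma_t(A_t)^2/\rho_{\min}^2$, so that $q\le z$. Then
$$\alpha\varepsilon z\le I_t(A_t)\le\frac{\alpha p+(1-\alpha)q}2\le\frac{\alpha(p+\varepsilon z)}2.$$
The first inequality follows from (6) and (8). The second uses $I_t^B(A_t)=\frac12\log(1+p)\le p/2$ and (4). The third uses Assumption 1 in the form $1-\alpha\le\alpha\varepsilon$. We conclude that $p\ge\varepsilon z$.

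Now take traces in (5), keep only the component of $W_t^{-1}x(A_t)$ along $v_t$, and use $\operatorname{tr}W_t^{-1}\le d/\lambda_t$:
$$\operatorname{tr}W_t^{-1}-\operatorname{tr}W_{t+1}^{-1}=\frac{\|W_t^{-1}x(A_t)\|_2^2}{1+q}\ge\frac p{\lambda_t(1+q)}\ge\frac\varepsilon d\cdot\frac z{1+z}\operatorname{tr}W_t^{-1}.$$
Finally, let $\ell=L^2/\rho_{\min}^2\le\Lambda$. By (3), $z\ge\ell/(\gamma+(t-1)\Lambda)$, and therefore
$$\frac\varepsilon d\cdot\frac z{1+z}\ge\frac{\varepsilon\ell}{d(\gamma+t\Lambda)}\ge\frac\nu t.\qquad∎$$

### B.3 Proof of Proposition 1

Lemma 1 with $b=B$ gives $\sum_{t\le T}\hat\Delta_t(A_t)\le F_T(B)/\sqrt{1-\alpha}$ on every sample path. On $E_\delta$ all rounds are covered, which proves the pseudo-regret bound.

By Theorem 1, a round $t\le T_B$ is uncovered with probability at most $\zeta_t\le t^{-2}$. Uncovered rounds thus add at most $2UB^*\sum_tt^{-2}\le4UB^*$ to the regret.

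The stated order follows from $UB^*\le M\sqrt\gamma B$ and the estimates
$$D_T\le d\log T+d\log(1+\Lambda/\gamma),\qquad \bar\beta_T(b)\le4\log(1/\delta)+8\log T+2D_T+2\gamma b^2.\tag{9}$$
∎

### B.4 Proof of Proposition 2

Section A shows that $\tilde B_t\ge B^*$. Since $\tilde B_t\le B$, we may assume that $B>(1+g)B^*$. By (7) and the definition of $\tilde B_t$, it suffices to find $\tau\le n:=T_B+1$ with $r_\tau\le gB^*/2$.

If no $\tau\le T_B$ has this property, then Lemma 2 applies in every round of the first phase, and
$$\frac1{\lambda_n}\le\operatorname{tr}W_n^{-1}\le\frac d\gamma\exp\Big(-\nu\sum_{t=1}^{T_B}\frac1t\Big)\le\frac d{\gamma n^\nu}.$$
Assumption 2 now gives $r_n^2\le d\bar\beta_n(B)/(\gamma n^\nu)\le(gB^*/2)^2$, so $\tau=n$ works. ∎

### B.5 Proof of Proposition 3

On $E_\delta$ every round is covered. Apply Lemma 1 to the first phase with $b=B$. Apply it to rounds $T_B+1,\dots,T$ with $b=(1+g)B^*$, as Proposition 2 permits. Adding the two bounds gives (1).

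The right side of (1) is deterministic, so it also bounds $\mathbb E[\mathcal{PR}_T\mid E_\delta]$. Its first term does not depend on $T$. Once $T^2\ge1/\delta$, (9) shows that its second term is
$$O\Big(dM\big(1+\sqrt\gamma(1+g)B^*\big)\sqrt T\log T\Big),$$
with a constant depending only on $\Lambda/\gamma$. This is of the form (2).

For the unconditional regret, $B_t\ge0$ and $\zeta_t\le t^{-2}$ give, for $t\ge2$,
$$\sqrt{\beta_t}-\sqrt{\beta_{t,1/t}(B^*)}\ge\frac{\log t}{\sqrt{4\log t+D_t}}-\sqrt\gamma B^*.$$
The right side is deterministic and tends to infinity, so it is nonnegative from some $t_0\ge2$ onward. By Theorem 1, a round $t\ge t_0$ is then uncovered with probability at most $1/t$. Lemma 1 with $b=B$ in both phases yields
$$\mathcal R_T\le\frac{F_{T_B}(B)}{\sqrt{1-\alpha}}+F_T(B)+2UB^*(t_0+\log T).$$
As $T\to\infty$, the right side is asymptotic to $M\sqrt{8d(d+4)T}\,\log T$, whatever the value of $B$. This is again of the form (2). ∎

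### B.6 Comparison with the original conditions

The proofs above are complete. This section only confirms that they cover every $\alpha$ and $T_B$ allowed by Suder and Laber (2025). Put
$$c_0=\frac{L^2}{U^2(\gamma+\Lambda)(1/\kappa+1/\gamma)},\qquad c=\frac{c_0}{d(12+32g^{-2})},\qquad K=\frac4{(gB^*)^2},$$
$$b_2=\gamma\Big(c-\frac{1-\alpha}{2\alpha}\Big)\Big(c-\frac{1-\alpha}\alpha\Big),\qquad h=8\log\tfrac54+4\log\tfrac1\delta+2d\log\big(1+\tfrac\Lambda\gamma\big)+2\gamma B^2+2d+8.$$
Their Assumption 3 reads $(1-\alpha)/\alpha\le c$. Their Assumption 2, after nonnegative terms are discarded, gives $T_B\ge4$ and $b_2\log T_B\ge Kh$.

Our constants satisfy $\nu=c_0/(8d(1+1/g)^2)$ and $\nu\le\varepsilon$. Since $8(1+1/g)^2\le12+32g^{-2}$ and $c_0\le1$, we have $c\le\nu\le1/(8d)$. Thus $(1-\alpha)/\alpha\le\varepsilon$, which is our Assumption 1. It also follows that $b_2\le\gamma\nu^2$.

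For our Assumption 2, suppose that $B>(1+g)B^*$, and let $y=\log(T_B+1)>1$. Then
$$\gamma\nu^2y\ge Kh\ge2\gamma KB^2\ge\gamma,$$
so $\nu y\ge1/\nu\ge8d$. By (9), $\bar\beta_{T_B+1}(B)\le hy$. Consequently
$$\frac{dK\,\bar\beta_{T_B+1}(B)}\gamma\le d(\nu y)^2\le\frac{(\nu y)^3}6\le e^{\nu y}=(T_B+1)^\nu,$$
which is Assumption 2. ∎
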